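\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Probability of No Return at Arbitrary Dyson Index:\\ Chaotic Cavities and DMPK Wires}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the distribution of the probability $\tau$ of no return for one channel attached to the Gaussian $\beta$-ensemble, for every $\beta>0$ and any strength of absorption and coupling, in the large-matrix limit at the band centre. Explicit formulas were known for $\beta=1,2,4$. At perfect coupling the density is an inverse gamma law times a positive average, which for $\beta=2p/q$ is a $(p+q-1)$-fold integral of elementary functions. For $\beta=1,2,4$ the formula allows any fixed number of further channels. We then consider a lossless wire obeying the DMPK equation and probed through a chaotic contact. For $\beta=1,2,4$, any length and any number of modes, $\tau$ is distributed as in a strictly one-dimensional chain with a random initial value. This extends to all $\beta>0$ when the contact is defined by continuing our formula in $\beta$.
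\end{abstract}

A wave sent into a lossy chaotic sample returns with a random amplitude. The standard description couples an $N\times N$ random Hamiltonian $H$ to $M$ channels, labelled $0,\dots,M-1$. At the centre of the spectrum, with uniform damping $\epsilon>0$, the scattering matrix is
\begin{equation}\label{S}
\hat S=\frac{1-\gamma^{1/2}Z\gamma^{1/2}}{1+\gamma^{1/2}Z\gamma^{1/2}},\qquad
Z=\text{top left $M\times M$ block of }(\epsilon+iH)^{-1}.
\end{equation}
Here $\gamma=\diag(\gamma_i)>0$. We normalise $H$ so that its limiting spectrum is $[-2,2]$. The transmission coefficients are then $T_i=4\gamma_i/(1+\gamma_i)^2$, and $\eta=2N\epsilon$ is $2\pi\epsilon$ divided by the mean level spacing. Our subject is the probability of no return (PNR) $\tau=1-|S_{00}|^2$.

Put $\theta=\beta/2$. We work in two settings.
\begin{itemize}
\item[(A)] $\beta>0$ is arbitrary, $M=1$, and $H$ is the tridiagonal Gaussian $\beta$-ensemble \cite{DE}. The independent entries of $\sqrt{\beta N}H$ are $\mathcal N(0,2)$ on the diagonal and $\chi_{\beta(N-1)},\dots,\chi_\beta$ next to it. The squared first components of the eigenvectors are Dirichlet$(\theta,\dots,\theta)$ and independent of the eigenvalues.
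\item[(B)] $\beta=1,2,4$, $M$ is arbitrary, and $H$ is drawn from the GOE, GUE or GSE. For $\beta=4$, each Kramers pair is counted once.
\end{itemize}

Fyodorov \cite{F} obtained the PNR distribution for $\beta=2$, in zero dimensions and in thick wires, from the $\sigma$-model results of \cite{MF}. The single-channel cavity with $\beta=2$ was also solved in \cite{BB}. The case $\beta=4$ followed in \cite{FS}. The case $\beta=1$, the crossover to $\beta=2$ and additional channels were treated in \cite{SSF}; see \cite{rev} for a recent review. For $\beta=1,2,4$, the reflection eigenvalues of a cavity with a nonideal lead are described by a hypergeometric function of two matrix arguments \cite{JVK}. At general $\beta$, the open single-channel system has been characterised by stochastic differential equations \cite{LV}. To our knowledge, no explicit PNR distribution at finite absorption was known for $\beta\ne1,2,4$.

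We first derive an exact formula for a cavity with finitely many barriers (Theorem~\ref{master}). It gives the limiting PNR distribution in both (A) and (B) (Theorem~\ref{zero}). It also explains an observation of \cite{F}: a thick lossless wire with $\beta=2$ has the PNR statistics of a strictly one-dimensional chain. Within the Dorokhov--Mello--Pereyra--Kumar (DMPK) description, this coincidence depends neither on the symmetry class nor, apart from the initial condition, on the number of modes (Theorem~\ref{wire}).

We need some standard facts about the monic Jack polynomials $P_\kappa$ with Jack parameter $1/\theta$ \cite{Mac,For}. With products taken over the boxes $(i,j)$ of a partition $\kappa$, set
\[
(u)_\kappa=\prod\big(u+j-1-\theta(i-1)\big),\qquad
h(\kappa)=\prod\big(\kappa_i-j+\theta(\kappa'_j-i)+1\big).
\]
Let $h'(\kappa)$ be the second product with the final $1$ replaced by $\theta$, and let $c_n=\theta(n-1)+1$. In $n$ variables,
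\begin{equation}\label{jack}
P_\kappa(1^n)=\frac{(\theta n)_\kappa}{h'(\kappa)},\qquad
\prod_i(1-x_i)^{-u}=\sum_\kappa\frac{(u)_\kappa}{h(\kappa)}P_\kappa(x),\qquad
\langle P_\kappa\overline{P_\mu}\rangle=\delta_{\kappa\mu}\frac{h(\kappa)P_\kappa(1^n)}{(c_n)_\kappa},
\end{equation}
where the average is over the circular $\beta$-ensemble. The $P_\kappa$ have nonnegative coefficients. The hypergeometric series
\[
F_n(u;x)={}_2F_1(u,u;c_n;x_1,\dots,x_n)=\sum_{\kappa'_1\le n}\frac{(u)_\kappa^2}{(c_n)_\kappa h(\kappa)}P_\kappa(x)
\]
converges for $|x_i|<1$ and obeys Euler's transformation \cite{Yan}
\begin{equation}\label{euler}
F_n(u;x)=\prod_i(1-x_i)^{c_n-2u}\,F_n(c_n-u;x).
\end{equation}

Our results are expressed through the function
\[
\Phi(T_1,\dots,T_n)=\frac{F_n(-\theta;1-T_1,\dots,1-T_n)}{C_n},\qquad
C_n=\frac{\Gamma(1+\theta n+\theta)}{\Gamma(1+\theta)\Gamma(1+\theta n)} .
\]
It is an average of products of one-channel factors. To state this, let $\Omega$ be the set of points $\omega=(\alpha,b,|\omega|)$ with
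\[
\alpha_1\ge\alpha_2\ge\dots\ge0,\qquad 1\ge b_1\ge b_2\ge\dots\ge0,\qquad \theta\sum\alpha_i+\sum b_j\le|\omega|<\infty,
\]
in the product topology. For $0\le T\le1$ define
\[
\phi_T(\omega)=e^{-T(|\omega|-\theta\sum\alpha_i-\sum b_j)}\,
\frac{\prod_j(1-Tb_j)}{\prod_i(1+T\alpha_i)^\theta}\ \in[0,1].
\]
Below, $\Delta(x)=\prod_{i<j}(x_i-x_j)$.

\begin{proposition}
For every $\beta>0$, the weights
\[
\pi_n(\kappa)=\frac{(-\theta)_\kappa^2\,(\theta n)_\kappa}{C_n\,(c_n)_\kappa\,h(\kappa)h'(\kappa)},\qquad\kappa'_1\le n,
\]
sum to one. Under the map $\alpha_i=(\kappa_i-i)_+/(\theta n)$, $b_j=(\kappa_j'-j)_+/n$, $|\omega|=|\kappa|/n$, they converge weakly to a probability measure $\nu_\beta$ on $\Omega$. For every $k$ and $T\in[0,1]^k$,
\begin{equation}\label{Phi}
\Phi(T_1,\dots,T_k)=\int\phi_{T_1}\cdots\phi_{T_k}\,d\nu_\beta .
\end{equation}
If $\theta=p/q$ in lowest terms, only $\alpha_1,\dots,\alpha_{q-1}$ and $b_1,\dots,b_p$ are nonzero, $|\omega|=\theta\sum\alpha_i+\sum b_j$, and the density of $\nu_\beta$ is proportional to
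\begin{equation}\label{nu}
\frac{|\Delta(\alpha)|^{2\theta}\,|\Delta(b)|^{2/\theta}}{\prod_{i,j}(\alpha_i+b_j)^2}\,
\prod_{i=1}^{q-1}[\alpha_i(1+\alpha_i)]^{\theta-1}\prod_{j=1}^p[b_j(1-b_j)]^{1/\theta-1}.
\end{equation}
\end{proposition}

These objects are known from other problems. The $\pi_n$ belong to Olshanski's family of coherent measures \cite{Ol}, and (\ref{nu}) is the weight in the hole propagator of the Calogero--Sutherland gas \cite{Ha}. Part III proves the Proposition in the form needed here.

Consider now an ideal cavity with channels $0,\dots,n$ and scattering matrix $U=Oe^{i\Theta}O^\dagger$. The eigenvalues follow the circular $\beta$-ensemble, and $O$ is independent of them. In setting (B), $O$ is Haar distributed on the orthogonal, unitary or symplectic group, so that $U$ belongs to the COE, CUE or CSE. In setting (A), $O$ is real orthogonal and the squares of its top row are Dirichlet$(\theta,\dots,\theta)$, as in \cite{KN}.

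Terminate channels $1,\dots,n$ by barriers with reflection amplitudes $r=\diag(r_1,\dots,r_n)$, $|r_i|<1$. In setting (A) we require $r_1=\dots=r_n$. Write $\rho_i=|r_i|^2=1-T_i$. The reflection amplitude in channel $0$ is
\begin{equation}\label{stub}
S=U_{00}+U_{0*}\,r\,(1-U_{**}r)^{-1}U_{*0},
\end{equation}
where $*$ stands for the indices $1,\dots,n$. Throughout, $G_i$ are independent gamma variables of shape $\theta$ and unit scale, and $\E$ averages over such auxiliary variables.

\begin{theorem}\label{master}
Let $\beta>0$, $n\ge1$ and $T\in(0,1]^n$. Put $Q=\sum_iT_iG_i$ and $v_i=\sqrt{T_i(1-T_i)G_i/Q}$. Let $T'$ be the spectrum of $\diag(T)+\tau vv^{\top}$, and define
\begin{equation}\label{Pn}
\cP_n(\tau|T)=\frac{\tau^{-2-\theta}}{\Gamma(1+\theta)}\,
\E\Big[Q^{1+\theta}e^{-Q(1-\tau)/\tau}\,\Phi(T')\Big],\qquad0<\tau<1 .
\end{equation}
\begin{itemize}
\item[(i)] This is a probability density. If $V$ is the coefficient of $u^2$ in $F_{n+1}(u;\cdot)$, the moments $m_k(\rho)=\int(1-\tau)^k\cP_n\,d\tau$ satisfy
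\begin{equation}\label{V}
V(x_0,\rho)=V(0,\rho)+\sum_{k\ge1}m_k(\rho)\,\frac{x_0^k}{k^2}.
\end{equation}
\item[(ii)] In settings (A) and (B), $\cP_n$ is the density of $1-|S|^2$. The phase of $S$ is uniform and independent of $|S|$.
\end{itemize}
\end{theorem}

The proof uses two identities. The first is a rank-one product formula, versions of which appear in \cite{KMS}. Put $\chi_\kappa(R)=P_\kappa(R,1^{n-1})/P_\kappa(1^n)$.

\begin{lemma}\label{prod}
Let $w$ be Dirichlet$(\theta,\dots,\theta)$, let $x\in\mathbb C^n$, and let $x(R)$ be the spectrum of $\diag(x)\big(1-(1-R)\sqrt w\sqrt w^{\top}\big)$. Then $\E P_\kappa(x(R))=P_\kappa(x)\chi_\kappa(R)$. If $R$ has the law Beta$(s,\theta n)$, then
\[
\E\chi_\kappa(R)=\frac{(s+\theta n-\theta)_\kappa}{(s+\theta n)_\kappa}.
\]
\end{lemma}

\begin{proof}
Take $n'$ points $x_j$ and Dirichlet weights $w_j$. For real distinct $x_j$, the $n'-1$ zeros $y$ of $\sum_iw_i\prod_{j\ne i}(\zeta-x_j)$ have the Dixon--Anderson density \cite[Sec.~4.2]{For}. The integral representation of \cite[Sec.~6]{OO1} therefore says that
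\[
\E P_\kappa(y)=P_\kappa(x)\,(\theta n'-\theta)_\kappa/(\theta n')_\kappa\qquad(\kappa_1'<n').
\]
This is a polynomial identity in $x$, so we may apply it to $(x,0^m)$, $m\ge1$. The total weight $R$ of the $m$ zero entries is Beta$(\theta m,\theta n)$ and is independent of the other, renormalised, weights $w$. The points $y$ are then $0^{m-1}$ together with the zeros of
\[
R\prod_j(\zeta-x_j)+(1-R)\,\zeta\sum_iw_i\prod_{j\ne i}(\zeta-x_j),
\]
and these zeros are $x(R)$. Hence, for $s=\theta m$, the Beta$(s,\theta n)$ average of the polynomial $R\mapsto\E_wP_\kappa(x(R))$ equals $P_\kappa(x)(s+\theta n-\theta)_\kappa/(s+\theta n)_\kappa$. Both sides are rational in $s$, so this holds for all $s>0$.

The choice $x=1^n$ gives the second claim. The two sides of the first claim thus have the same beta averages. They coincide because the functions $\E(1-R)^k=(\theta n)_k/(s+\theta n)_k$ of $s$ are linearly independent.
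\end{proof}

From now on $a=c_{n+1}=\theta n+1$. For a partition $\mu$ with at most $n$ rows, put
\[
\ell_i=\mu_i+a-\theta(i-1),\qquad
\Pi_k(\mu)=\prod_{i=1}^n\frac{(\ell_i-\theta)_k}{(\ell_i)_k}
=\frac{k!}{(a)_k}\,\frac{(a)_\mu\,(c_n+k)_\mu}{(c_n)_\mu\,(a+k)_\mu}.
\]

\begin{lemma}\label{branch}
For $|x_0|,|\rho_i|<1$,
\[
F_{n+1}(u;x_0,\rho)=(1-x_0)^{a-2u}\sum_\mu\frac{(u)_\mu^2P_\mu(\rho)}{(a)_\mu h(\mu)}
\sum_{k\ge0}\frac{(a-u)_k^2}{k!^2}\,\Pi_k(\mu)\,x_0^k .
\]
\end{lemma}

\begin{proof}
By continuity we may assume that $\theta$ is irrational. We use the branching rule $P_\kappa(x_0,\rho)=\sum_\mu\psi_{\kappa/\mu}x_0^{|\kappa|-|\mu|}P_\mu(\rho)$. Write $\kappa=\mu+\mathbf k$ with $\mathbf k\in\mathbb Z_{\ge0}^{n+1}$, and set $\ell_{n+1}=1$, $l=\ell+\mathbf k$. Combining the product formula for $\psi_{\kappa/\mu}$ \cite[Eq.~(6.2)]{OO1} with
\[
h(\kappa)=\prod_i\Gamma(l_i)\prod_{i<j}\frac{\Gamma(l_i-l_j+1-\theta)}{\Gamma(l_i-l_j+1)}
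\]
gives
\[
\psi_{\kappa/\mu}\frac{h(\mu)}{h(\kappa)}=\frac{\Delta(\ell+\mathbf k)}{\Delta(\ell)}
\prod_{i=1}^{n+1}\frac{\prod_{j\le n}(\ell_i-\ell_j+\theta)_{k_i}}{\prod_{j\le n+1}(\ell_i-\ell_j+1)_{k_i}} .
\]
The factors with $j=i-1$ make the right side vanish unless $\kappa$ and $\mu$ interlace. With $s=a-u$, we also have $(u)_\kappa/(u)_\mu=\prod_i(\ell_i-s)_{k_i}$ and $(a)_\kappa/(a)_\mu=\prod_i(\ell_i)_{k_i}$.

The classical limit of Kajihara's Euler transformation \cite{Kaj}, with one side one-dimensional, reads
\begin{multline*}
\sum_{\mathbf k}x_0^{|\mathbf k|}\frac{\Delta(\ell+\mathbf k)}{\Delta(\ell)}
\prod_{i,j}\frac{(\ell_i-\ell_j+e_j)_{k_i}}{(\ell_i-\ell_j+1)_{k_i}}\prod_i\frac{(\ell_i-s)_{k_i}}{(\ell_i)_{k_i}}\\
=(1-x_0)^{s-\sum e_j}\sum_{k\ge0}x_0^k\,\frac{(s)_k}{k!}\prod_j\frac{(\ell_j-e_j)_k}{(\ell_j)_k}.
\end{multline*}
The choice $e_1=\dots=e_n=\theta$, $e_{n+1}=1-s$ gives the stated coefficient of $P_\mu(\rho)$.
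\end{proof}

\begin{proof}[Proof of Theorem~\ref{master}]
(i) Apply (\ref{euler}), and then Lemma~\ref{branch} with $a-u$ in place of $u$. The powers of $1-x_0$ cancel, leaving
\[
F_{n+1}(u;x_0,\rho)=\prod_iT_i^{a-2u}\sum_\mu\frac{(a-u)_\mu^2P_\mu(\rho)}{(a)_\mu h(\mu)}\sum_k\frac{(u)_k^2}{k!^2}\Pi_k(\mu)x_0^k .
\]
For $k\ge1$ we have $(u)_k^2/k!^2=u^2/k^2+O(u^3)$. So (\ref{V}) holds with
\[
m_k=\prod_iT_i^a\sum_\mu\frac{(a)_\mu}{h(\mu)}P_\mu(\rho)\,\Pi_k(\mu).
\]
By (\ref{jack}), this expression equals $1$ at $k=0$. By Lemma~\ref{prod} with $s=k+1$, these numbers are the moments of $1-\tau$ under the nonnegative density
\begin{equation}\label{series}
\theta n\,\tau^{\theta n-1}\prod_iT_i^a\sum_\mu\frac{(a)_\mu^2P_\mu(\rho)\chi_\mu(1-\tau)}{(c_n)_\mu h(\mu)}
=\theta n\,\tau^{\theta n-1}\prod_iT_i^a\;\E_wF_n(a;X).
\end{equation}
Here $X=\rho(1-\tau)$ in the notation $x(R)$ of that lemma. For $\beta=1,2,4$, the left side is a series of the kind found in \cite{JVK}.

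It remains to identify (\ref{series}) with (\ref{Pn}). The numbers $1-X_i$ form the spectrum of $\diag(T)+\tau\sqrt{\rho w}\sqrt{\rho w}^{\top}$. Their product is $\tau\,(y+\sum w_i/T_i)\prod T_i$, where $y=(1-\tau)/\tau$. Since $c_n-a=-\theta$, Eq.~(\ref{euler}) turns (\ref{series}) into
\[
\theta nC_n\,\tau^{-2-\theta}\prod_iT_i^{-\theta}\;\E_w\Big[\Big(y+\sum_iw_i/T_i\Big)^{-a-\theta}\Phi(1-X)\Big].
\]
In (\ref{Pn}), substitute $T_iG_i=Qw_i$ and integrate over $Q$. This gives the same expression, because $\theta nC_n=\Gamma(a+\theta)/[\Gamma(1+\theta)\Gamma(\theta n)]$.

(ii) For $\hat r=\diag(r_0,r)$, put
\begin{equation}\label{det}
\Lambda(\hat r)=\det(1-\hat rU)=\det(1-rU_{**})\,(1-r_0S).
\end{equation}
The law of the random function $\Lambda$ is unchanged when its independent arguments are multiplied by arbitrary phases. In (B), this follows from the invariance under $U\to DUD$ with $D$ diagonal and unitary. In (A), the arguments are $r_0$ and the common value of the other $r_i$. An overall phase rotates the spectrum of $U$. A phase on $r_0$ alone multiplies all Verblunsky coefficients of $U$ by a common phase, and these coefficients are independent and rotation invariant \cite{KN}. The claim about the phase of $S$ follows.

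For real $u$, the same invariance shows that the power series $\langle\Lambda(\hat r)^{-u}\overline{\Lambda(\hat r')^{-u}}\rangle$ depends only on the products $r_i\overline{r_i'}$. We may therefore compute it with $\hat r'$ scalar. Expand both factors by (\ref{jack}) and use
\[
\langle P_\kappa(\hat rU)\rangle_O=P_\kappa(\hat r)P_\kappa(U)/P_\kappa(1^{n+1}).
\]
This is Lemma~\ref{prod} in (A), and the product formula for zonal polynomials in (B). Orthogonality then yields
\[
\langle|\Lambda(\hat r)|^{-2u}\rangle=F_{n+1}(u;|r_0|^2,\rho).
\]
In (B) this identity goes back to \cite{FK}.

Phase invariance gives $\langle(\ln\Lambda)^2\rangle=0$, so $V=\langle|\ln\Lambda|^2\rangle$. Inserting (\ref{det}) and averaging over the phase of $r_0$, we obtain (\ref{V}) with $\langle|S|^{2k}\rangle$ in place of $m_k$. A law on $[0,1]$ is determined by its moments.
\end{proof}

We now apply (\ref{Pn}) to two geometries.

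\medskip\noindent
{\bf I. Zero-dimensional system with absorption.} We return to the Hamiltonian model (\ref{S}).

\begin{theorem}\label{zero}
In setting (A) or (B), fix $\eta>0$, $M$ and the couplings, and let $N\to\infty$. Then $\tau$ converges in distribution. For $T_0=1$, the limiting density is
\begin{equation}\label{PM}
\cP(\tau)=\frac{\tau^{-2-\theta}}{\Gamma(1+\theta)}\,
\E\Big[Q^{1+\theta}e^{-Q(1-\tau)/\tau}\int e^{-2\eta|\omega|}\prod_{i=0}^{M-1}\phi_{T_i'}(\omega)\,d\nu_\beta\Big].
\end{equation}
Here $Q=\beta\eta+\sum_{i=1}^{M-1}T_iG_i$, and $T'$ is the spectrum of $\diag(0,T_1,\dots,T_{M-1})+\tau vv^\top$, with $v_0^2=\beta\eta/Q$ and $v_i^2=T_i(1-T_i)G_i/Q$ for $i\ge1$. In particular, for one channel and every $\beta>0$,
\begin{equation}\label{P1}
\boxed{\ \cP(\tau)=\frac{(\beta\eta)^{1+\beta/2}}{\Gamma(1+\beta/2)}\,
\frac{e^{-\beta\eta(1-\tau)/\tau}}{\tau^{2+\beta/2}}\int e^{-2\eta|\omega|}\,\phi_\tau(\omega)\,d\nu_\beta(\omega).\ }
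\end{equation}
For $0<T_0<1$, the density is
\begin{equation}\label{nonideal}
\frac1{\pi\tau^2}\int_0^\pi\tilde\tau^2\,\cP(\tilde\tau)\,d\varphi,\qquad
\tilde\tau=\frac{\tau T_0}{\big|1-e^{i\varphi}\sqrt{(1-\tau)(1-T_0)}\big|^2}.
\end{equation}
\end{theorem}

\begin{proof}
As in \cite{BB97}, we represent absorption by many weakly open channels. In (\ref{stub}), take $n=N-1$ and
\[
r=z\diag(d_1,\dots,d_{M-1},1,\dots,1),\qquad z=e^{-\eta/N},\qquad d_i=\frac{1-\gamma_i}{1+\gamma_i}.
\]

\emph{Limit of the density.} The last $N-M$ channels have transparency $T_*=1-z^2\sim2\eta/N$. Their contribution to $Q$ tends to $\beta\eta$ by the law of large numbers. The matrix defining $T'$ in Theorem~\ref{master} has $N-M-1$ eigenvalues equal to $T_*$, and its other $M$ eigenvalues converge to those in (\ref{PM}). In (\ref{Phi}), we have $\phi_{T_*}^{N-M-1}\to e^{-2\eta|\omega|}$ pointwise.

Uniformly in $\tau$, the integrand of (\ref{Pn}), including its prefactor, is at most $C(Q^{1+\theta}+1/Q)$. This has bounded second moment for large $N$. Hence the densities converge boundedly to (\ref{PM}).

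\emph{Comparison with the Hamiltonian model.} Let $Z_U$ be the top left $M\times M$ block of $(1+zU)(1-zU)^{-1}$. With $r_0=zd_0$,
\[
\Lambda(\hat r)=\det(1-zU)\det(1+\gamma Z_U)\prod_{i<M}\frac{1+d_i}2 .
\]
Comparison with (\ref{det}) shows that $-zS$ is the entry $S_{00}$ of (\ref{S}), evaluated at $Z=Z_U$ and $\gamma_0=1$. That entry is a Lipschitz function of $Z$ on $\{Z+Z^\dagger\ge0\}$. It thus suffices to show that $Z$ and $Z_U$ have asymptotically the same law. We use a truncation argument, as in \cite{bead}.

Both matrices can be written in law as $\Sigma^{-1/2}Y\Sigma^{-1/2}$, where
\[
Y=\sum_jg_jg_j^\dagger f_N(x_j),\qquad\Sigma=\frac1N\sum_jg_jg_j^\dagger\to1 .
\]
The $g_j$ are independent of each other and of the $x_j$. They are standard Gaussian $M$-vectors in (B), and $g_j^2=G_j/\theta$ in (A). For $H$, the eigenvalues are $x_j/2N$ and $f_N(x)=2/(\eta+ix)$. For $U$, they are $e^{-ix_j/N}$ with $|x_j|\le\pi N$, and $f_N(x)=N^{-1}\coth[(\eta+ix)/2N]$. In both cases $f_N\to2/(\eta+ix)$ locally uniformly, $\operatorname{Im}f_N$ is odd, and
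\[
|f_N|^2+|f_N'|+|\operatorname{Re}f_N|\le C/(1+x^2).
\]

Two known facts apply to both ensembles. First, $\{x_j\}$ converges to the Sine$_\beta$ process \cite{sine}. Second, let $\mathcal N(x)$ be the signed number of points between $0$ and $x$, and let $\mathcal N_0(x)$ be its value under the semicircle or uniform law. Then $\langle(\mathcal N-\mathcal N_0)^2\rangle\le C\ln(2+|x|)$ uniformly in $N$ \cite[Theorems 1 and 7]{NV}.

By the first fact, the part of $Y$ with $|x_j|\le J$ has the same limit in both models. The remainder is estimated in three steps.
\begin{itemize}
\item Replacing $g_jg_j^\dagger$ by $1$ costs $O(J^{-1/2})$ in $L^2$.
\item Replacing $d\mathcal N$ by $d\mathcal N_0$ costs $O(J^{-1}\sqrt{\ln J})$ in $L^1$, by partial integration.
\item The integral $\int_{|x|>J}f_N\,d\mathcal N_0$ is $O(1/J)$, since $\mathcal N_0'$ is even and bounded.
\end{itemize}
Letting $N\to\infty$ and then $J\to\infty$ proves (\ref{PM}). For $M=1$ we have $Q=\beta\eta$ and $T_0'=\tau$, which gives (\ref{P1}).

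\emph{Imperfect coupling.} If $s$ is the value of $S_{00}$ at $\gamma_0=1$, then in general $S_{00}=(d_0+s)/(1+d_0s)$. This map preserves $d^2s/(1-|s|^2)^2$, and the limiting phase of $s$ is uniform and independent of $|s|$. This gives (\ref{nonideal}), the transformation used in \cite{F}.
\end{proof}

For $\beta=2$, the measure (\ref{nu}) describes one uniform variable $b\in[0,1]$. The integral in (\ref{P1}) is $\int_0^1e^{-2\eta b}(1-\tau b)\,db$, and we recover the result of \cite{BB,F}:
\[
\cP(\tau)=\tau^{-3}e^{-2\eta/\tau}\big[2\eta(e^{2\eta}-1)+\tau(1+2\eta-e^{2\eta})\big].
\]
For $\beta=1$, the weight (\ref{nu}) has total mass $2$. To check this, differentiate
\[
\int_0^\infty\frac{d\alpha}{(\alpha+b)\sqrt{\alpha(1+\alpha)}}=\frac{2\arccos\sqrt b}{\sqrt{b(1-b)}}
\]
in $b$ and integrate against $b(1-b)$. Thus
\[
\cP(\tau)=\frac{\eta^{3/2}e^{-\eta(1-\tau)/\tau}}{\sqrt\pi\,\tau^{5/2}}
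\int_0^\infty\!d\alpha\int_0^1\!db\;
\frac{b(1-b)(1-\tau b)\,e^{-\eta(\alpha+2b)}}{(\alpha+b)^2\sqrt{\alpha(1+\alpha)(1+\tau\alpha)}} .
\]
This is a single positive integral, whereas \cite{SSF} expresses the density as the derivative of a sum of four products of integrals. Among the new cases, $\beta=6$ gives a threefold integral and $\beta=3$ a fourfold one.

Some general properties can be read off from (\ref{P1}). For every $\beta>0$, the function $\tau^{2+\beta/2}e^{\beta\eta/\tau}\cP(\tau)$ is nonincreasing and has a finite positive limit as $\tau\to0$. The limit is obtained by setting $\phi_\tau=1$, and it gives the exact small-$\tau$ tail at any absorption. For even $\beta$, the same function is a polynomial of degree $\beta/2$.

\medskip\noindent
{\bf II. Quasi-1D systems.} Take a wire with $n$ modes and reflection eigenvalues $\rho_i=1-T_i$. Attach its near end to channels $1,\dots,n$ of an independent ideal cavity, and probe through channel $0$. For $\beta=1,2,4$, the unitary factors in the polar decomposition of the wire's reflection matrix can be absorbed into $U$. Theorem~\ref{master} then gives
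\begin{equation}\label{contact}
\cP(\tau)=\langle\cP_n(\tau|T)\rangle .
\end{equation}
For other $\beta$ we have no matrix model of this contact, and we take (\ref{contact}) as its definition. It is a probability density by Theorem~\ref{master}(i).

Without absorption, the $\rho_i$ evolve with the length $L$ by the DMPK equation \cite{RMP}. In the variable $t=2L/[(\beta n+2-\beta)l]$, where $l$ is the mean free path, its generator is $\mathcal D=\sum_iL_i+\theta\sum_{i\ne j}D_{ij}$, with
\[
L_i=(1-\rho_i)^2\partial_i\rho_i\partial_i,\qquad
D_{ij}=(1-\rho_i)(1-\rho_j)\frac{\rho_i\partial_i-\rho_j\partial_j}{\rho_i-\rho_j}.
\]
By a DMPK evolution we mean any continuous process in $[0,1)^n$ for which $f(\rho(t))-\int_0^t\mathcal Df\,ds$ is a local martingale for all smooth symmetric $f$. The initial values $T_i(0)$ are the transparencies of the far end.

\begin{theorem}\label{wire}
Let $\beta>0$, $n\ge1$ and $T(0)\in(0,1]^n$. Let $\tau$ be given by (\ref{contact}) along a DMPK evolution. For each $t$, the variable $x=2/\tau-1$ has the law at time $t$ of the one-mode diffusion with generator $\frac{d}{dx}(x^2-1)\frac d{dx}$, started from the law corresponding to $\cP_n(\cdot|T(0))$. For an ideal lead at the far end, $T(0)=1^n$, and $t>0$,
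\begin{equation}\label{open}
\cP(\tau)=\frac1{2\tau^2}\int_0^\infty\!dk\,k\tanh\frac{\pi k}2\;
\frac{\big|\Gamma\big(\theta n+\frac{1+ik}2\big)\big|^2}{\Gamma(\theta n)\Gamma(\theta n+1)}\,
P_{-\frac12+\frac{ik}2}\Big(\frac2\tau-1\Big)e^{-t(k^2+1)/4},
\end{equation}
where $P_{-1/2+ik/2}$ is the conical Legendre function.
\end{theorem}

\begin{proof}
The function $F=F_{n+1}(u;x_0,\dots,x_n)$ satisfies the hypergeometric system \cite{Yan}
\[
x_i(1-x_i)\partial_i^2F+\big[1-(2u+1-\theta n)x_i\big]\partial_iF
+\theta\sum_{j\ne i}\frac{x_i(1-x_i)\partial_iF-x_j(1-x_j)\partial_jF}{x_i-x_j}=u^2F .
\]
Insert $F=1+u^2V+O(u^3)$, multiply by $1-x_i$, and distribute the term $\theta nx_i\partial_iV$ over the sum. With the operators above written in the variables $x_i$, the result is
\[
\Big(L_i+\theta\sum_{j\ne i}D_{ij}\Big)V=1-x_i,\qquad i=0,\dots,n .
\]
Set $x_i=\rho_i$ for $i\ge1$, add these $n$ equations, and subtract the equation with $i=0$. Since $D_{i0}=D_{0i}$, all terms coupling $x_0$ to $\rho$ cancel:
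\[
(\mathcal D-L_0)V=x_0-1+\sum_{i\ge1}(1-\rho_i).
\]
By (\ref{V}), the coefficient of $x_0^k$ gives
\begin{equation}\label{closed}
\mathcal Dm_k=k^2(m_{k+1}-2m_k+m_{k-1}),\qquad k\ge1,\quad m_0=1 .
\end{equation}

The $m_k$ are smooth, symmetric and lie in $[0,1]$, and each $\mathcal Dm_k$ is bounded. The corresponding local martingales are therefore martingales. So $M_k(t)=\langle m_k(\rho(t))\rangle$ solves
\[
\dot M_k=k^2(M_{k+1}-2M_k+M_{k-1}).
\]
This is the backward equation of a chain that jumps from $k$ to each of $k\pm1$ at rate $k^2$. The chain is absorbed at $0$ after finitely many jumps. It does not explode, so a bounded solution is determined by its initial values.

In the variable $R=1-\tau$, the one-mode generator is $(1-R)^2\partial_RR\partial_R$. It maps $R^k$ to $k^2(R^{k+1}-2R^k+R^{k-1})$. The moments of the one-mode diffusion thus solve the same system, which proves the first claim.

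The one-mode transition density from $x'$ to $x$ is the Mehler--Fock integral
\[
\int_0^\infty s\tanh(\pi s)\,e^{-t(s^2+1/4)}P_{-\frac12+is}(x')P_{-\frac12+is}(x)\,ds .
\]
For $T(0)=1^n$, Eq.~(\ref{series}) gives the initial density $\theta n\tau^{\theta n-1}$. Average over $x'$ using
\[
\int_0^\infty(1+y)^{-a}P_{-\frac12+is}(1+2y)\,dy=\frac{|\Gamma(a-\frac12+is)|^2}{\Gamma(a)^2},
\]
and put $s=k/2$. This gives (\ref{open}).
\end{proof}

The ratio of gamma functions in (\ref{open}) is at most $1$ and tends to $1$ as $n\to\infty$. The limit is exactly the formula found in \cite{F} for $\beta=2$. In a thick wire, the symmetry class therefore enters only through the unit of length.

Next consider a semi-infinite absorbing wire. Absorption adds $-\vartheta\sum\rho_i\partial_i$ to $\mathcal D$. The variables $\lambda_i=\rho_i/T_i$ then have the stationary density proportional to $|\Delta(\lambda)|^\beta e^{-\vartheta\sum\lambda_i}$ \cite{Lag}. Put $\delta=\theta n\vartheta/4$, and let $\Gamma_s$ denote independent gamma variables of shape $s$.

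\begin{theorem}\label{long}
Let $\beta>0$, and let $\tau$ be given by (\ref{contact}) with this stationary density. As $\vartheta\to0$ at fixed $n$, the ratio $\tau/\vartheta$ converges in law to $\Gamma_{\theta n}/(\Gamma_1\Gamma_{1+\theta})$. If afterwards $n\to\infty$, then $4\delta/\tau$ converges in law to $\Gamma_1\Gamma_{1+\theta}$. Written in terms of $\tau$, this limit law is
\begin{equation}\label{K}
\cP(\tau)=\frac{2}{\Gamma(1+\theta)\,\tau}\Big(\frac{4\delta}\tau\Big)^{1+\theta/2}K_\theta\Big(4\sqrt{\delta/\tau}\Big).
\end{equation}
\end{theorem}

\begin{proof}
Condition on $\xi_i=\vartheta\lambda_i$, whose law does not depend on $\vartheta$. Then $Q/\vartheta\to\tilde Q=\sum G_i/\xi_i$. At fixed $\tau/\vartheta$, we have $T'\to0$ and so $\Phi(T')\to1$. By (\ref{Pn}), dominated convergence and Scheff\'e's lemma, $\tau/\vartheta$ converges in law to $\tilde Q/\Gamma_{1+\theta}$.

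Now $\tilde Q=\Gamma_{\theta n}X_n$, where $X_n=\sum w_i/\xi_i$ has Dirichlet weights and is independent of the first factor. By \cite{DE}, $X_n$ is distributed as the first diagonal entry of $(WW^\top)^{-1}$. Here $W$ is lower bidiagonal, with squared diagonal entries $\Gamma_{1+\theta(n-1)},\dots,\Gamma_1$ and squared subdiagonal entries $\Gamma_{\theta(n-1)},\dots,\Gamma_\theta$. Hence, in law,
\[
X_1=1/\Gamma_1,\qquad X_n=\frac{1+\Gamma_{\theta(n-1)}X_{n-1}}{\Gamma_{1+\theta(n-1)}} .
\]
The product of a Beta$(1,s)$ variable and an independent $\Gamma_{1+s}$ is distributed as $\Gamma_1$. Induction gives $X_n=1/\Gamma_1$ in law. Finally, $\Gamma_{\theta n}/(\theta n)\to1$, and $\Gamma_1\Gamma_{1+\theta}$ has density $2s^{\theta/2}K_\theta(2\sqrt s)/\Gamma(1+\theta)$.
\end{proof}

At $\beta=2$, Eq.~(\ref{K}) is the $K_1$ law of \cite{F}. For the three Dyson classes, the weak-absorption regime is also accessible through the $\sigma$-model relation between delay times and eigenfunction intensities \cite{OF}.

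\medskip\noindent
{\bf III. The measure $\nu_\beta$.} It remains to prove the Proposition. Of our earlier results, only Lemma~\ref{branch} is used.

\emph{Normalisation.} Take $u=-\theta$ in Lemma~\ref{branch}. As $k\to\infty$,
\[
\frac{(a+\theta)_k^2}{k!^2}\Pi_k(\mu)\sim\frac{\Gamma(a)}{\Gamma(a+\theta)^2}\frac{(a)_\mu}{(c_n)_\mu}\,k^{a+2\theta-1}.
\]
As $x_0\uparrow1$, the sum over $k$ times $(1-x_0)^{a+2\theta}$ therefore tends to
\[
\frac{\Gamma(a)\Gamma(a+2\theta)}{\Gamma(a+\theta)^2}\frac{(a)_\mu}{(c_n)_\mu}=\frac{C_{n+1}}{C_n}\frac{(a)_\mu}{(c_n)_\mu}.
\]
The coefficient of $P_\mu(\rho)$ in $F_{n+1}(-\theta;x_0,\rho)$ is nondecreasing in $x_0$, because $\psi_{\kappa/\mu}\ge0$. Monotone convergence gives $\Phi(0,T_1,\dots,T_n)=\Phi(T_1,\dots,T_n)$ on $[0,1]^n$. This includes $n=0$, where $\Phi=1$. Hence $\sum\pi_n(\kappa)=\Phi(0^n)=1$, and for all $n\ge k$,
\begin{equation}\label{coh}
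\Phi(T_1,\dots,T_k)=\sum_\kappa\pi_n(\kappa)\frac{P_\kappa(1-T_1,\dots,1-T_k,1^{n-k})}{P_\kappa(1^n)}.
\end{equation}

\emph{Convergence.} Differentiate (\ref{coh}) with $k=1$ at $T_1=0$. Gauss's summation gives $\sum\pi_n(\kappa)|\kappa|/n=\theta/2$. The sets $\{|\omega|\le C\}$ are compact, so the rescaled measures are tight.

If rescaled partitions converge to $\omega$, the ratio of Jack polynomials in (\ref{coh}) tends to $\prod\phi_{T_i}(\omega)$, uniformly on the torus $|1-T_i|=1$ \cite[Theorem 1.1]{OO2}. The maximum principle extends this to $T_i\in[0,1]$, where the ratio lies in $[0,1]$. Thus every limit point satisfies (\ref{Phi}). The products $\prod\phi_{T_i}$ are bounded, continuous, closed under multiplication, and separate the points of $\Omega$. Their integrals determine a measure, so the limit point is unique.

\emph{Rational $\theta=p/q$.} The box $(q,p+1)$ contributes a zero factor to $(-\theta)_\kappa$, so only partitions with $\kappa_q\le p$ occur. Put
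\[
A_i=(\kappa_i-p)_+\quad(i<q),\qquad B_j=(\kappa_j'-q+1)_+\quad(j\le p).
\]
The diagram consists of $A$, the transpose of $B$, and corner boxes $(i,j)$ with $i<q$, $j\le p$. In particular $|\kappa|=|A|+|B|+O(1)$, which proves the statement about the support.

The weight $C_n\pi_n(\kappa)$ is a product over boxes. A corner box contributes a factor comparable to $(1+A_i+B_j)^{-2}$, and asymptotically proportional to $(A_i+\theta B_j)^{-2}$. If that box is absent, then $A_i=B_j=0$. The other two parts contribute
\begin{gather*}
\frac1{hh'(A)}\prod_i(p-\theta i)_{A_i}^2\,\frac{(\theta(n-i+1)+p)_{A_i}}{(\theta(n-i)+p+1)_{A_i}},\\
\frac1{hh'(B)|_{\theta\to1/\theta}}\prod_j\Big(q-\frac{j-1}\theta\Big)_{B_j}^2\,
\frac{(n+1-\kappa_j'+(j-1)/\theta)_{B_j}}{(n-\kappa_j'+j/\theta)_{B_j}} .
\end{gather*}
For a partition $A$ with at most $d$ rows, and $l_i=A_i+\theta(d-i)$,
\[
\frac1{hh'(A)}=\prod_{i<j}\frac{(l_i-l_j)\Gamma(l_i-l_j+\theta)}{\Gamma(l_i-l_j+1-\theta)}\prod_i\frac{\Gamma(\theta)}{\Gamma(l_i+\theta)\Gamma(l_i+1)}.
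\]
Let $m=p+q-1$. Use $\Gamma(x+s)/\Gamma(x)\sim x^s$ and $C_n\sim\text{const}\cdot n^\theta$. It follows that $n^m\pi_n(\kappa)$ tends to a fixed multiple of (\ref{nu}) whenever $A_i/(\theta n)\to\alpha_i$ and $B_j/n\to b_j$, with distinct positive limits and $b_1<1$.

We must still exclude mass on the remaining null set. All gamma arguments above stay bounded away from zero, so the asymptotic ratios also give uniform bounds. Arrange the numbers $(1+A_i)/n$ and $(1+B_j)/n$ as $z_1\le\dots\le z_m$, and bound each pair factor by a power of its larger variable. For bounded $|\kappa|/n$, this yields
\[
n^m\pi_n(\kappa)\le C\prod_{s=1}^mz_s^{e_s-1}\prod_{j\le p}\Big(\frac{n+1-\kappa_j'}n\Big)^{1/\theta-1}.
\]
If $k$ of the first $s$ variables come from $A$ and $l$ come from $B$, the exponents satisfy
\[
e_1+\dots+e_s=\theta k^2+l^2/\theta-2kl=(l-\theta k)^2/\theta .
\]
This is positive, because $k<q$ and $p/q$ is in lowest terms. Also $1/\theta-1>-1$.

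These strict inequalities persist when the bound is raised to a power $1+\varepsilon$, for small $\varepsilon>0$. Summing successively over $z_1,z_2,\dots$ shows that the step-function densities of the rescaled measures are bounded in $L^{1+\varepsilon}$ on bounded sets. They therefore converge in $L^1$ on those sets. Together with tightness, this proves (\ref{nu}). \qed

\medskip
Several questions remain. For irrational $\beta$, the measure $\nu_\beta$ is specified by the explicit weights $\pi_n$, but we have no finite-dimensional integral for it. In a wire with finite absorption, (\ref{contact}) still applies, but the moment equations (\ref{closed}) acquire a further term that we have not been able to close. The behaviour of $\tau$ at the Anderson transition proposed in \cite{F} is not addressed here.

\end{document}
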